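# Removing the Search over Attribute Values: DNF Concepts and Decision Trees in Valiant's Learning Framework

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study distribution-free learning from random examples when attributes are linear or tree-structured and may have arbitrarily many values. Haussler's greedy algorithm learns $s$-term $k$-DNF concepts on $n$ such attributes in time $O(sn^km^{2k+1}\log m)$, where $m$ is the sample size. For any fixed $\gamma>0$ we reduce this to $\binom nk2^{O(k)}m^{1+\gamma}$, using $2^{O(k)}$ times as many examples. In particular, unions of $s$ axis-parallel boxes are learnable in polynomial time in $O(\log s)$ dimensions.

For decision trees with $s$ leaves and threshold tests, we obtain the $n^{O(\log s)}$ time bound known for Boolean attributes. In $O(\log s)$ dimensions we compete with the best such tree in polynomial time, even when examples are misclassified arbitrarily. Finally, we show that DNF concepts, and decision trees whose tests are elementary atoms, are each learnable in polynomial time over these attributes if and only if they are over Boolean attributes, when any efficiently evaluable hypothesis is allowed. We do not settle the Boolean problems themselves.

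## Introduction

A rule for diagnosing a disease may say that a patient is at risk if her age is between 40 and 55 and her blood pressure exceeds 150. A learning algorithm that finds this rule has solved two problems. It has selected the attributes that matter, and it has selected the values at which they matter. With Boolean attributes the second problem hardly arises. With real-valued attributes it can dominate the cost of learning.

Haussler [13] showed that the second problem costs little in *examples*. His sample size bounds for conjunctive and $k$-DNF concepts do not depend on the number of values an attribute has. His time bounds are less favorable. To choose one term of a $k$-DNF hypothesis, his algorithm tries every set of $k$ attributes and every way of placing $2k$ endpoints among the $m$ observed values. The first search costs $n^k$, and the second costs $m^{2k}$. He observes that this is impractical for large $k$, and reports finding no replacement for the exhaustive search that is provably good for arbitrary distributions.

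The search over values is expensive even when $k=n$, so that no attributes need to be selected. The target is then a union of $s$ boxes. The polynomial-time algorithms for this class that we know of fix the dimension [9, 18], fix the number of boxes [17], or use membership queries together with other restrictions [1, 3].

One might try to avoid the problem by rounding each attribute to $q$ quantiles and calling a Boolean learning algorithm. Rounding can misclassify about $1/q$ of the instances for each endpoint in the target. It also creates about $nq$ Boolean variables, so the Boolean algorithm may ask for far more than $q$ examples. It will then see misclassified examples however large $q$ is made.

We instead round *conditionally*. Each cell of the rounded space is rounded again, using the quantiles of the examples that fall in that cell. This gives our results on $k$-DNF concepts and misclassified examples. It also gives a general reduction to the Boolean case. The two open problems with which [13] ends, on small decision trees and on short DNF expressions, turn out to be equivalent to their Boolean versions as questions of polynomial-time learnability.

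The underlying data structure is not new. It is a variant of the multi-level range structures of Bentley and Maurer [4]. The binomial bound that makes such structures useful in logarithmic dimension goes back to Monier [19], and is exploited in [10]. Fixed dyadic grids have been used for learning trees [5], but they can cut a box into $(\log m)^k$ pieces. That number is superpolynomial when $k$ is proportional to $\log m$. The construction below needs $2^{O(k)}$ pieces, independently of $m$.

The paper is organized as follows. Section 1 gives definitions, and Section 2 constructs the canonical boxes of a sample. Section 3 uses them to learn $k$-DNF concepts (Theorem 3.2 and Corollary 3.3), and Section 4 treats misclassified examples. Section 5 extends the decision tree algorithm of Ehrenfeucht and Haussler [12] to threshold tests (Theorem 5.3). Section 6 gives the reduction to Boolean attributes (Theorem 6.2). Section 7 gives limits on further improvement, and open problems are listed in the conclusion.

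**Notation.** We write $\log$ for the logarithm base 2 and $\ln$ for the natural logarithm. Samples are multisets, and $|Q|$ counts repetitions. Comparing two values of an attribute takes constant time. The usual measurability assumptions are left implicit.

## 1. Attributes, Boxes and Concepts

The instance space is $X=V_1\times\cdots\times V_n$, where each $V_i$ is linearly ordered. An *atom* is a condition $x_i\in I$, where $I$ is an interval of $V_i$. If the leaves of a tree-structured attribute are ordered from left to right, each node of its hierarchy becomes an interval. We therefore treat such attributes as linear, and allow our hypotheses to use any interval of leaves. A *compound atom* is a union of atoms on one attribute.

A *box* is a product $R=R_1\times\cdots\times R_n$ of intervals, called its *sides*. A *$k$-box* is a box that constrains at most $k$ attributes, where $1\le k\le n$. A *$k$-DNF concept with $s$ terms* is a union of $s$ $k$-boxes. A *threshold tree* is a binary decision tree in which each test asks whether one attribute lies in an initial segment of its values. The instances that reach any one leaf of such a tree form a box.

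An algorithm *learns* a class if, for every target in the class and every distribution on $X$, it returns with probability at least $1-\delta$ a hypothesis of error at most $\varepsilon$. It receives independent random examples and bounds on the size of the target. The hypothesis need not belong to the class, but it must be evaluable within the stated time bound.

We use two results from [13, Theorems 3.6 and 5.5]. First, unions of $t$ $k$-boxes induce at most $(nm^2)^{kt}$ dichotomies on $m\ge2$ instances. Second, a consistent hypothesis chosen from a space with growth function $\Pi$ has error greater than $\varepsilon$ with probability at most $2\Pi(2m)2^{-\varepsilon m/2}$. Together they give the following, as in [13, Corollary 6.1].

**Lemma 1.1** [13]. *Suppose that on every sample of size $m$ of the target, an algorithm returns a consistent union of at most $t(\ln m+1)$ $k$-boxes. Then it learns the target from*
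$$O\Big(\big(\log(1/\delta)+kt\log^2(2ktn/\varepsilon)\big)/\varepsilon\Big)$$
*examples.*

## 2. The Canonical Boxes of a Sample

Fix a multiset $Q$ of $m\ge2$ instances and an integer $b\ge2$.

**Definition 2.1.** Let $R$ be a box, let $i$ be an attribute, and let $p=|Q\cap R|$. Sort the instances of $Q\cap R$ by attribute $i$. The *cut values* are the values in positions $\lceil jp/b\rceil$, for $1\le j\le b$. There are none if $p=0$. The *gaps* are the nonempty parts of $R_i$ that lie below the first cut value, strictly between consecutive cut values, or above the last. If there are no cut values, $R_i$ is a single gap.

The cut values, taken as one-point intervals, and the gaps are called *blocks*. The partition of $R_i$ into blocks is the *cut of $R$ on attribute $i$*. A *run* is a union of consecutive blocks.

A cut has at most $2b+1$ blocks. Each gap holds at most $p/b$ instances of $Q\cap R$, and strictly fewer if $p>0$.

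We say that an interval $I$ *splits* an interval $J$ if it contains some but not all of $J$. Among the blocks, only gaps can be split. Moreover,

$$\text{an interval splits at most two members of any family of disjoint intervals.}\tag{1}$$

Indeed, a split interval contains a point of $I$ and a point either below or above all of $I$. Two intervals that each contain a point of $I$ and a point below $I$ share the larger of the two lower points. The same argument applies above $I$.

As an example, suppose the observed values are $1,\dots,9$ and $b=3$. The cut values are 3, 6 and 9. The interval $[2,7]$ contains the run $[3,6]$ and splits the gap on each side of it. To describe the interval exactly on the sample, only these two gaps need to be cut again.

We now fix $k$ attributes, numbered $1,\dots,k$ for convenience, and an integer $D\ge1$. Let $b=\max(2,\lceil m^{1/D}\rceil)$.

**Definition 2.2.** Form a tree whose nodes are labeled by pairs $(R,j)$, where $R$ is a box and $1\le j\le k+1$. The root is $(X,1)$. If $j\le k$, take the cut of $R$ on attribute $j$, and give $(R,j)$ two kinds of children.

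- For each run there is an *advance* to $(R',j+1)$, where $R'$ is $R$ with its $j$th side replaced by the run.
- For each gap there is a *descent* to $(R',j)$, where $R'$ is $R$ with its $j$th side replaced by the gap.

Children that contain no instance of $Q$ are omitted. The boxes at the leaves, where $j=k+1$, are the *canonical boxes*.

**Lemma 2.3.** *Let*
$$A=2^{\min(k,D-1)}\binom{k+D-1}{k},\qquad L=(b+1)^{2k}\binom{k+D-1}{k}.$$

(i) *Every box $B$ that constrains only these $k$ attributes contains a family of at most $A$ disjoint canonical boxes that together cover $Q\cap B$.*

(ii) *Each instance of $Q$ lies in at most $L$ canonical boxes. All canonical boxes, with the instances they contain, can be listed in time $O(k^2Lm\log m)$.*

**Proof.** After $D$ descents a box would hold fewer than $m/b^D\le1$ instances. Hence every path has at most $D-1$ descents. Define the *shape* of a leaf as $(d_1,\dots,d_k)$, where $d_j$ counts the descents made on attribute $j$ on the way to it. There are at most $\binom{k+D-1}{k}$ shapes.

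(i) Mark the root. At a marked node $(R,j)$ with $j\le k$, mark the following children if they are present:

- the advance along the run of all blocks contained in $B_j$;
- the descents into the gaps split by $B_j$.

The marked children are disjoint and cover $Q\cap B\cap R$. Also, $R_l\subseteq B_l$ for all $l<j$ at every marked node $(R,j)$. Thus the marked leaves are disjoint, lie in $B$, and cover $Q\cap B$.

To count them, consider a marked node at which attribute $j$ has just been reached. The marked nodes obtained from it by exactly $d_j>0$ consecutive descents have disjoint $j$th sides, all split by $B_j$. By (1) there are at most two of them. If $d_j=0$ there is just one node. Each node has at most one marked advance. Since at most $\min(k,D-1)$ entries of a shape are positive, at most $2^{\min(k,D-1)}$ marked leaves have any one shape.

(ii) Fix $x\in Q$ and a shape. On a path of boxes containing $x$, each descent is determined by $x$. Each advance selects a run containing the block of $x$, and there are at most $(b+1)^2$ such runs. This gives the bound $L$.

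The same count bounds the number of nodes containing $x$ for each value of $j$. Hence the sum of $|Q\cap R|$ over all nodes is at most $(k+1)Lm$. At each node we sort its instances and copy them to its children. Every run other than a single gap contains an instance, so the number of runs examined is proportional to the number of children. Recording a box takes time $O(k)$. The time bound follows. □

The important feature of this construction is that all $k$ attributes share a single allowance of $D-1$ descents. A grid chosen separately for each attribute would give each its own allowance.

Since $b+1\le3m^{1/D}$, we have
$$A\le2^{2k+D},\qquad L\le18^k\,2^D\,m^{2k/D}.\tag{2}$$
The choice $D=1$ amounts to exhaustive search. Taking $D$ proportional to $k$ removes $k$ from the exponent of $m$.

## 3. Learning $k$-DNF Concepts

**Algorithm 3.1** (Greedy algorithm on canonical boxes).

*Step 1.* For each set of $k$ attributes, list the canonical boxes of the sample.

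*Step 2.* Discard every box that contains a negative example.

*Step 3.* While some positive example is uncovered, add to the hypothesis a remaining box that covers the most uncovered positive examples. Report failure if no box covers any.

**Theorem 3.2.** *For every $\gamma>0$ there is a constant $C$ such that the following holds with $D=\lceil4k/\gamma\rceil$. Given $m$ examples of a $k$-DNF concept with $s$ terms, Algorithm 3.1 returns a consistent $k$-DNF hypothesis with at most $C^ks(\ln m+1)$ terms, in time*
$$O\left(\binom nk\,C^k\,m^{1+\gamma}\right).$$
*It learns this class from*
$$O\Big(\big(\log(1/\delta)+C^ks\log^2(2sn/\varepsilon)\big)/\varepsilon\Big)$$
*examples.*

**Proof.** Apply Lemma 2.3(i) to each term of the target. This gives at most $As$ canonical boxes that cover all the positive examples. They lie inside the target, so they survive Step 2. At each iteration of Step 3, one of them covers at least a $1/(As)$ fraction of the uncovered positive examples. Hence there are at most $As(\ln m+1)$ iterations.

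By (2), $A=2^{O(k)}$ and $L\le2^{O(k)}m^{\gamma/2}$, with constants depending only on $\gamma$. The sample size bound follows from Lemma 1.1, and the time for Steps 1 and 2 follows from Lemma 2.3(ii).

For Step 3, keep the boxes in buckets according to the number of uncovered positive examples they contain. When an example becomes covered, update each box that contains it. The counts only decrease, so the total work is linear in the total length of the lists, which is at most $\binom nkLm$. □

For fixed $k$ this is the sample size bound of [13, Corollary 6.1], up to a constant factor. The dependence of the time on $m$ has dropped from $m^{2k+1}$ to nearly linear.

The extra factor in the sample size can be reduced at some cost in time. If $D=\lfloor\theta k\rfloor+1$ with $0<\theta\le1$, then
$$A\le\big(2e(1+1/\theta)\big)^{\theta k},$$
and the time is $\binom nk2^{O(k)}m^{1+2/\theta}\log m$. Thus for every $\eta>0$ we can have $A\le(1+\eta)^k$ with an exponent of $m$ that depends only on $\eta$.

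**Corollary 3.3.** *For every fixed $\gamma>0$, unions of $s$ boxes on $n$ linear attributes are learnable in time*
$$2^{O(n)}\big((s+\log(1/\delta))/\varepsilon\big)^{1+\gamma}.$$
*In particular, they are learnable in polynomial time when $n=O(\log s)$.*

**Proof.** Take $k=n$ in Theorem 3.2, with a smaller value of $\gamma$ to absorb the logarithms. □

These bounds also hold for $k$-CNF concepts. The complement of a clause with $k$ atoms is a union of at most $2^k$ $k$-boxes, so we can learn the complement of the target.

## 4. Misclassified Examples

Lemma 2.3 gives a partition of $Q\cap B$, and not just a cover. This lets us drop the assumption that any concept is consistent with the sample. Let examples be drawn from an arbitrary distribution on $X\times\{-1,1\}$. The error of a hypothesis is now the probability that it disagrees with the label.

**Theorem 4.1.** *Let $\mathrm{opt}$ be the infimum of the errors of threshold trees that have at most $s$ leaves and test at most $k$ distinct attributes on each path. With probability at least $1-\delta$, a hypothesis with error at most $\mathrm{opt}+\varepsilon$ can be found in time polynomial in $\binom nk$, $2^k$, $s$, $1/\varepsilon$ and $\log(1/\delta)$. In particular, if $n=O(\log s)$, one can compete with all threshold trees with $s$ leaves in polynomial time.*

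**Proof.** We use absolute-loss regression, as in [15]. Take $D=k$, so that $A\le8^k$, and put $W=8^ks$. List the canonical boxes for every set of $k$ attributes. By linear programming, find a function
$$h=\sum_R\alpha_R1_R,\qquad\sum_R|\alpha_R|\le W,$$
that minimizes the sample mean of $|y-h(x)|$, where $R$ ranges over these boxes. By (2), the program has polynomial size.

Any tree $g$ of the stated kind is a signed sum of the indicators of at most $s$ $k$-boxes. By Lemma 2.3(i), it agrees on the sample with a feasible solution of the program. Hence the sample loss of $h$ is at most that of $g$.

The $k$-boxes induce at most $(nm^2)^k$ dichotomies on the sample. The standard Rademacher bounds for convex hulls and Lipschitz losses [2] therefore apply to *all* combinations of $k$-boxes with total absolute weight at most $W$. With probability at least $1-\delta/2$, each such combination has sample loss within
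$$O\Big(W\sqrt{(k\log(nm)+\log(2/\delta))/m}\Big)$$
of its expected loss. A polynomial value of $m$ makes this at most $\varepsilon/2$. Since the expected loss of a tree is twice its error, we obtain $\mathbf E|y-h(x)|\le2\,\mathrm{opt}+\varepsilon$.

If $\theta$ is uniform on $[-1,1]$, then $\mathrm{sign}(h(x)-\theta)$ differs from $y$ with probability at most $|y-h(x)|/2$. So some $\theta$ gives error at most $\mathrm{opt}+\varepsilon/2$. The thresholds of a fixed function have VC dimension at most 1. Choosing the best threshold on $O(\log(2/\delta)/\varepsilon^2)$ fresh examples therefore adds at most $\varepsilon/2$ to the error, with probability at least $1-\delta/2$. □

## 5. Threshold Trees on Many Attributes

Ehrenfeucht and Haussler [12] learn Boolean decision trees with $s$ leaves in time $n^{O(\log s)}$. If their algorithm is given one Boolean variable for each observed threshold, its bound on the size of the hypothesis becomes $(nm)^{O(\log s)}$. This exceeds the sample size and gives no learning guarantee.

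We keep their idea of recursing on the smaller subtree, but we do not try to identify its threshold. Any threshold that removes at least the same examples will do. The order of the recursive calls below is borrowed from algorithms for parity games [16].

**Algorithm 5.1** (Algorithm for threshold trees). The procedure FIND$(S,\sigma)$ either returns a threshold tree consistent with the sample $S$, or fails.

- FIND$(S,0)$ fails if both labels occur in $S$. Otherwise it returns a single leaf consistent with $S$.
- For $\sigma\ge1$, FIND$(S,\sigma)$ starts with an empty list of rules and its own copy of $S$. It runs PEEL$(\sigma-1)$, ROUND$(\sigma-1)$ and PEEL$(\sigma-1)$. If no example remains, it returns the list, closed by an arbitrary leaf. Otherwise it fails.
- PEEL$(\tau)$ does nothing if $\tau<0$. Otherwise it runs PEEL$(\tau-1)$, ROUND$(\tau)$ and PEEL$(\tau-1)$.

ROUND$(\tau)$ performs the following steps for each attribute, once in increasing and once in decreasing order of its values.

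*Step 1.* Let $\emptyset=S_0\subset S_1\subset\cdots\subset S_q$ be the sets of remaining examples cut off by thresholds in this order. The set $S_q$ consists of all remaining examples.

*Step 2.* If FIND$(S_q,\tau)$ succeeds, let $j=q$. Otherwise use binary search to find a $j$ such that FIND$(S_j,\tau)$ succeeds and FIND$(S_{j+1},\tau)$ fails.

*Step 3.* If $j>0$, append a rule that applies the tree found for $S_j$ to the instances passing its threshold. Remove $S_j$.

FIND always succeeds on the empty sample. The binary search maintains one successful and one unsuccessful endpoint, so it does not require success to be monotone in $j$. Each example is classified by the rule that removed it, so any tree that FIND returns is consistent.

**Lemma 5.2.** *If $S$ is consistent with a threshold tree with at most $2^\sigma$ leaves, then FIND$(S,\sigma)$ succeeds. On any sample of size at most $m$, it makes at most $(11n(\log m+2))^\sigma$ calls to FIND, counting itself. Any tree it returns has at most $(11n)^\sigma$ leaves.*

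**Proof.** We prove success by induction on $\sigma$, the case $\sigma=0$ being clear. Walk down the given tree, always entering a child with at least as many leaves as its sibling. This describes the tree as a list of *branches*. Each branch consists of a one-sided test and the subtree not entered. We regard the final leaf as a last branch whose test is always true. Each branch has at most $2^{\sigma-1}$ leaves, and together they have at most $2^\sigma$.

Call a branch *cleared* when no remaining example passes its test or the test of any earlier branch. Suppose the first uncleared branch has at most $2^\tau$ leaves, where $\tau<\sigma$. We claim that ROUND$(\tau)$ clears it. When the attribute and order of its test are processed, the remaining examples that pass the test form some $S_{j^*}$. Every subset of $S_{j^*}$ is consistent with the subtree of this branch. By induction, FIND$(\cdot,\tau)$ succeeds on $S_0,\dots,S_{j^*}$. Step 2 therefore chooses $j\ge j^*$, which proves the claim.

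Next, for $\tau<\sigma$, PEEL$(\tau)$ clears any initial sequence of uncleared branches with at most $2^\tau$ leaves in total. We show this by induction on $\tau$; for $\tau=-1$ the sequence is empty. The first recursive call clears the longest prefix with at most $2^{\tau-1}$ leaves. If a further branch belongs to the sequence, it is cleared by the end of ROUND$(\tau)$. The branches after it have fewer than $2^{\tau-1}$ leaves in total, and the second recursive call clears them.

The same three-part argument shows that FIND$(S,\sigma)$ clears every branch. Here ROUND$(\sigma-1)$ suffices in the middle, because no branch has more than $2^{\sigma-1}$ leaves.

Now let $z_\sigma$ be the largest number of leaves returned by FIND$(\cdot,\sigma)$, and let $y_\sigma$ be the largest number added by PEEL$(\sigma)$. Then $z_0=1$, $y_0\le2n$, and
$$z_\sigma\le2y_{\sigma-1}+2nz_{\sigma-1}+1,\qquad y_\sigma\le2y_{\sigma-1}+2nz_\sigma.$$
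By induction, $z_\sigma\le(11n)^\sigma$ and $y_\sigma\le4n(11n)^\sigma$. Each execution of Step 2 makes at most $\log m+2$ direct calls. So the numbers of calls obey the same inequalities with $n(\log m+2)$ in place of $n$. □

**Theorem 5.3.** *For $n,s\ge2$, threshold trees with $s$ leaves on $n$ linear attributes are learnable in time polynomial in $n^{\log s}$, $1/\varepsilon$ and $\log(1/\delta)$.*

**Proof.** Let $\sigma=\lceil\log s\rceil$. If $n<\sigma$, the target is a union of at most $s$ boxes and Corollary 3.3 applies.

Otherwise run FIND$(S,\sigma)$. The hypothesis is a union of at most $(11n)^\sigma$ boxes, so Lemma 1.1 gives a sample size of the stated order. The work outside recursive calls is polynomial in $n$ and $m$ per call. Finally, the inequality $x^\sigma\le\sigma!\,e^x$ gives $(\log m+2)^\sigma=O(n^\sigma m^2)$. Hence the number of calls is also of the stated order. □

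## 6. A General Reduction to Boolean Attributes

So far we have matched particular Boolean algorithms. We now show that any polynomial-time algorithm for Boolean DNF or Boolean decision trees would carry over as well.

**Definition 6.1.** Let $\mathcal L$ be a language of Boolean expressions in which an expression of size $s$ mentions at most $s$ variables. Consider a decision tree on $N$ variables with $t$ leaves. Suppose each leaf carries either a constant, or an expression of size at most $s$ whose variables have been replaced by variables or constants. We call $\mathcal L$ *closed under case analysis* if there is a constant $a$ such that the function computed by any such tree has an expression of size at most $(2Nts)^a$.

The *attribute-based version* of $\mathcal L$ consists of the concepts obtained by substituting atoms for the variables of its expressions. The size of such a concept is the size of the expression.

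DNF expressions, CNF expressions and decision trees are closed under case analysis. For DNF, conjoin each term at a leaf with the path to that leaf. The case of CNF is dual. For trees, attach each tree at its leaf.

**Theorem 6.2.** *A language closed under case analysis is learnable in polynomial time over Boolean variables if and only if its attribute-based version is learnable in polynomial time over linear attributes.*

**Proof.** One direction is immediate, since a Boolean variable is a linear attribute with two values.

For the other direction, take an integer $a\ge1$ large enough for Definition 6.1 and for the following assumption. The Boolean algorithm learns expressions of size $S$ on $N\ge2$ variables, with probability at least $9/10$, using at most $(NS/\varepsilon)^a$ steps and examples. Let the target be $f=F(a_1,\dots,a_r)$, where $F$ has size at most $s$ and $a_1,\dots,a_r$ are atoms, with $r\le s$. Put
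$$u=\max(n,\,2s+1,\,\lceil1/\varepsilon\rceil),\qquad c=6a^2+2,\qquad b=u^{3c+3}.$$
Note that $c$ is a constant.

Draw a set $Q$ of instances and ignore their labels. Boxes have VC dimension at most $2n$ [13, Lemma 3.7]. Hence a polynomial number of instances ensures, with probability at least $19/20$, that the probability of every box is within $b^{-c}$ of its frequency in $Q$. Assume that this holds. All cuts below are taken with this $Q$ and $b$.

*The Boolean variables.* For each sequence $w$ of at most $c$ attributes, with repetitions allowed, we define a partition $\Pi_w$ of $X$ into boxes. For the empty sequence it is $\{X\}$. The partition $\Pi_{wi}$ is obtained by dividing each box of $\Pi_w$ according to its cut on attribute $i$.

For $|w|<c$, an attribute $i$, and $1\le p\le q\le2b+1$, define a variable $\phi_{w,i,p,q}$ as follows. Find the box of $\Pi_w$ that contains $x$, and take its cut on attribute $i$. The variable is 1 if $x_i$ lies in one of the blocks numbered $p,\dots,q$, and 0 otherwise. The vector $\phi(x)$ of all these variables can be computed in polynomial time. Its length is
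$$N\le9cn^cb^2\le u^{2c+2}b^2.$$

*The Boolean target.* For each $R\in\Pi_w$ we define a tree $T(w,R)$, to be used on instances in $R$. If $|w|=c$, it is a leaf carrying the constant 0, and we call this leaf *unresolved*.

Suppose $|w|<c$. Each atom $a_j$ splits at most two gaps in the cut of $R$ on its attribute. Test these at most $2s$ gaps in turn, using variables of the form $\phi_{w,i,p,p}$. If a test on attribute $i$ succeeds, continue with $T(wi,R')$, where $R'$ is the part of $R$ in that gap.

If all the tests fail, then $a_j(x)$ holds exactly when $x$ lies in the run of blocks contained in the interval of $a_j$. This condition is one of our variables, or the constant 0 if there is no such block. We end with a leaf carrying $F$ under this substitution.

Let $g$ be the function computed by the tree for the empty sequence and the box $X$. This tree has at most $(2s+1)^c\le u^c$ leaves. Thus $g$ has an expression of size at most
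$$(2Nu^cs)^a\le(u^{3c+3}b^2)^a=b^{3a}.$$

By construction, $g(\phi(x))=f(x)$ unless $x$ reaches an unresolved leaf. There are at most $(2s)^c$ unresolved leaves. The box of each was obtained by entering $c$ gaps in succession, so it has frequency at most $b^{-c}$ in $Q$ and probability at most $2b^{-c}$. Therefore
$$\Pr[g(\phi(x))\ne f(x)]\le2u^cb^{-c}\le b^{1-c}.\tag{3}$$

*The simulation.* Run the Boolean algorithm, within its time bound, on fresh examples $(\phi(x),f(x))$. It uses at most
$$M=(Nb^{3a}/\varepsilon)^a\le b^{6a^2}$$
of them. By (3), the probability that any of these is not an example of $g$ is at most $Mb^{1-c}\le1/b\le1/20$.

Hence, with overall probability at least $4/5$, the algorithm returns a hypothesis $h$ with error at most $\varepsilon$ with respect to $g$. By (3), $h\circ\phi$ then has error at most $2\varepsilon$ with respect to $f$. Rescaling $\varepsilon$, repeating the procedure, and testing the hypotheses on fresh examples gives any desired accuracy and confidence in polynomial time [14]. □

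The proof escapes the difficulty described in the introduction for the following reason. Each further level of cutting divides the probability of an unresolved box by $b$. It multiplies the number of variables only by about $n$, because all the boxes of one partition share the same variables.

**Corollary 6.3.** *Over linear and tree-structured attributes:*

(i) *Decision trees whose tests are atoms are learnable in polynomial time if and only if Boolean decision trees are.*

(ii) *DNF concepts are learnable in polynomial time if and only if Boolean DNF expressions are. This remains true when compound atoms are allowed and size counts all the intervals used.*

**Proof.** Both languages are closed under case analysis. A compound atom with $r$ intervals is a conjunction of at most $r+1$ negated atoms. □

For DNF the equivalence extends beyond polynomial time. The proof uses hashing of sparse features, an idea familiar from the infinite attribute model [6, 8].

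**Theorem 6.4.** *Suppose that, at fixed confidence, Boolean DNF expressions of size $S$ on $N$ variables are learnable in time $\exp((\log(NS/\varepsilon))^{O(1)})$. Then unions of $s$ boxes on $n$ linear attributes are learnable, at fixed confidence, in time $\exp((\log(ns/\varepsilon))^{O(1)})$.*

**Proof.** Let $\ell\ge3$ and $b=2^{\ell-2}$. Cut $X$ once on each attribute, using enough unlabeled instances that every gap has probability at most $2/b$, except with probability $1/20$. Number the blocks of each attribute in order, using strings of $\ell$ bits.

A *slab* is specified by an attribute and a nonempty prefix of such a string. It contains the instances whose block number on that attribute begins with that prefix. Each instance lies in $n\ell$ slabs.

Shrink every side of every target box to the run of blocks it contains, discarding boxes that become empty. This changes the target on a set of probability at most $4ns/b$. The complement of a shrunken box is a union of at most $2n\ell$ slabs, which we call *forbidden* for that box.

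Hash the slabs independently and uniformly into $4n^2\ell^2$ buckets, and repeat this $\ell$ times. For each repetition and bucket, introduce a variable saying that some slab containing $x$ was sent to that bucket. For each shrunken box and repetition, form the term saying that the variables of all buckets holding its forbidden slabs are 0.

This term rejects every instance outside the box. It rejects a given instance inside the box with probability at most $(n\ell)(2n\ell)/(4n^2\ell^2)=1/2$. We thus have a DNF expression with at most $s\ell$ terms on $4n^2\ell^3$ variables. Its expected error is at most
$$4ns/b+2^{-\ell}\le17ns\,2^{-\ell}.$$

The Boolean algorithm needs $M=\exp((\log(ns\ell/\varepsilon))^{O(1)})$ examples. Some $\ell=(\log(ns/\varepsilon))^{O(1)}$ makes the expected error at most $\varepsilon/(400M)$. By Markov's inequality, the error is then at most $\varepsilon/(20M)$ with probability at least $19/20$. The simulation in Theorem 6.2 now applies, and takes time polynomial in $n$, $M$ and $2^\ell$. □

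## 7. Limits on Further Improvement

Lemma 2.3 approximates the greedy step within a factor $A$. Among boxes that contain no negative example, some canonical box covers at least $1/A$ times as many positive examples as the best one. We saw in Section 3 that $A=(1+\eta)^k$ is attainable with an exponent of $m$ depending only on $\eta$. Under the Gap Exponential Time Hypothesis (Gap-ETH), this exponent must grow as $\eta$ tends to zero.

We use the following result of [11]. Under Gap-ETH there is a constant $0<\beta\le1$ such that, for every sufficiently large fixed $r$, no algorithm running in time $O(N^{\beta r})$ distinguishes $N$-vertex graphs with a clique of size $2r$ from those with no clique of size $r$.

**Theorem 7.1.** *Assume Gap-ETH. For every $c\ge1$ there is an $\eta>0$ such that, for every sufficiently large fixed $k$, the greedy step on arbitrary samples of size $m$ over $k$ attributes cannot be approximated within $(1+\eta)^k$ in time $O(m^c)$.*

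**Proof.** Let $r=\lfloor k/4\rfloor$ and $t=\lfloor\beta r/c\rfloor-2$, so that $1\le t\le r$ for large $k$. Group $4r$ of the attributes into $2r$ pairs, and hold any others constant. Given a graph on $\{1,\dots,N\}$, allow each pair to take one of the following values:

- the *origin* $(0,0)$;
- a *vertex point* $(v,N+1-v)$, for $1\le v\le N$;
- a *corner* $(v+1,N+1-v)$, for $1\le v<N$.

Consider the instances in which at most $t+2$ pairs are off the origin. Make such an instance negative if it has a corner, or if two of its pairs name equal or nonadjacent vertices. Make it positive if it is not negative and exactly $t$ pairs are off the origin. Omit the rest. The sample has size $O(N^{t+2})$.

Given a clique $v_1,\dots,v_{2r}$, take the product of the rectangles $[0,v_i]\times[0,N+1-v_i]$. It contains no negative example and $\binom{2r}{t}$ positive examples.

Conversely, suppose a box contains a positive example $x$ and no negative example. If the rectangle of some pair contained two vertex points, it would contain a corner. Changing $x$ in that pair would then give a negative example in the box. So each rectangle contains at most one vertex point. Changing $x$ in two pairs shows in the same way that the vertices so selected are distinct and pairwise adjacent. If the graph has no clique of size $r$, the box therefore contains fewer than
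$$\binom rt\le2^{-t}\binom{2r}{t}$$
positive examples.

An approximation within $2^t$ would thus distinguish the two cases in time $O(N^{c(t+2)})=O(N^{\beta r})$. Since $t$ grows linearly with $k$, the theorem follows. □

This is a bound on the greedy step, and not on every possible learning algorithm. Two further limits follow from a known bound of [7]. If a class contains $d$ pairwise uncorrelated concepts, then any statistical query algorithm for it needs $d^{\Omega(1)}$ queries or inverse tolerance $d^{\Omega(1)}$.

First, the parities of $\lfloor\log s\rfloor$ out of $n$ Boolean attributes are uncorrelated under the uniform distribution, and each has at most $s$ terms. Their number is superpolynomial when $s$ and $n/\log s$ both tend to infinity. So no statistical query algorithm extends the range $n=O(\log s)$ of Corollary 3.3.

Second, the same obstacle arises if compound atoms are allowed in Corollary 3.3. Give each of $n$ attributes $q=2^j$ equally likely values. On each attribute choose a nonconstant parity of the $j$ bits of its value, and take the exclusive-or of the $n$ results. These $(q-1)^n$ concepts are uncorrelated. Each is a union of $2^{n-1}$ conjunctions of compound atoms, with at most $q$ intervals in each atom. So no statistical query algorithm learns such concepts in time bounded by a function of $n$ times a fixed polynomial in their size.

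## 8. Conclusion

For the classes considered here, the number of values of an attribute has little effect on the time needed for learning. The search over values in $k$-DNF learning can be replaced by a factor $2^{O(k)}$. Threshold trees are learnable within the $n^{O(\log s)}$ bound known for Boolean trees. Any polynomial-time algorithm for Boolean DNF or Boolean decision trees would extend to linear and tree-structured attributes.

These results are incomplete in several respects. First, they leave the search over *attributes* untouched. The factor $\binom nk$ remains, and Section 6 only transfers the main open problems to the Boolean case.

Second, Theorem 5.3 depends on the tests being one-sided, so that the sets of examples they remove are nested. We do not have the same bound for trees that test arbitrary intervals, or arbitrary nodes of a hierarchy. We do not even have a polynomial-time algorithm for decision lists whose tests are single atoms of this kind. Such lists are not closed under case analysis, so Theorem 6.2 does not apply to them. The problem is closely related to learning decision lists in the infinite attribute model [6]. Linear threshold functions of atoms raise the same question.

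Finally, we do not know whether an algorithm that abandons the greedy step could match the time bound of Theorem 3.2 without the factor $2^{O(k)}$ in its sample size.

## REFERENCES

1. Atıcı, A. and Servedio, R.A., Learning unions of $\omega(1)$-dimensional rectangles, *Theor. Comput. Sci.* **405** (2008) 209–222.
2. Bartlett, P.L. and Mendelson, S., Rademacher and Gaussian complexities: Risk bounds and structural results, *J. Machine Learning Res.* **3** (2002) 463–482.
3. Beimel, A. and Kushilevitz, E., Learning boxes in high dimension, *Algorithmica* **22** (1998) 76–90.
4. Bentley, J.L. and Maurer, H.A., Efficient worst-case data structures for range searching, *Acta Inf.* **13** (1980) 155–168.
5. Blanchard, G., Schäfer, C., Rozenholc, Y. and Müller, K.-R., Optimal dyadic decision trees, *Machine Learning* **66** (2007) 209–241.
6. Blum, A., Learning Boolean functions in an infinite attribute space, *Machine Learning* **9** (1992) 373–386.
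7. Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y. and Rudich, S., Weakly learning DNF and characterizing statistical query learning using Fourier analysis, in: *Proceedings 26th ACM Symposium on Theory of Computing* (1994) 253–262.
8. Blum, A., Hellerstein, L. and Littlestone, N., Learning in the presence of finitely or infinitely many irrelevant attributes, *J. Comput. Syst. Sci.* **50** (1995) 32–40.
9. Blumer, A., Ehrenfeucht, A., Haussler, D. and Warmuth, M.K., Learnability and the Vapnik–Chervonenkis dimension, *J. ACM* **36** (1989) 929–965.
10. Bringmann, K., Husfeldt, T. and Magnusson, M., Multivariate analysis of orthogonal range searching and graph distances, *Algorithmica* **82** (2020) 2292–2315.
11. Chalermsook, P., Cygan, M., Kortsarz, G., Laekhanukit, B., Manurangsi, P., Nanongkai, D. and Trevisan, L., From Gap-Exponential Time Hypothesis to fixed parameter tractable inapproximability: Clique, dominating set, and more, *SIAM J. Comput.* **49** (2020) 772–810.
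12. Ehrenfeucht, A. and Haussler, D., Learning decision trees from random examples, *Inf. Comput.* **82** (1989) 231–246.
13. Haussler, D., Quantifying inductive bias: AI learning algorithms and Valiant's learning framework, *Artificial Intelligence* **36** (1988) 177–221.
14. Haussler, D., Kearns, M., Littlestone, N. and Warmuth, M.K., Equivalence of models for polynomial learnability, *Inf. Comput.* **95** (1991) 129–161.
15. Kalai, A.T., Klivans, A.R., Mansour, Y. and Servedio, R.A., Agnostically learning halfspaces, *SIAM J. Comput.* **37** (2008) 1777–1805.
16. Lehtinen, K., Parys, P., Schewe, S. and Wojtczak, D., A recursive approach to solving parity games in quasipolynomial time, *Logical Methods Comput. Sci.* **18** (1) (2022).
17. Long, P.M. and Warmuth, M.K., Composite geometric concepts and polynomial predictability, *Inf. Comput.* **113** (1994) 230–252.
18. Maass, W. and Warmuth, M.K., Efficient learning with virtual threshold gates, *Inf. Comput.* **141** (1998) 66–83.
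19. Monier, L., Combinatorial solutions of multidimensional divide-and-conquer recurrences, *J. Algorithms* **1** (1980) 60–74.
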